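# The Price of a Cardinality Constraint in Episodic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2024) model episodic reinforcement learning (RL) as a combinatorial bandit whose actions are policies, and recover the optimal regret $\tilde O(\sqrt{H^3SAT})$. Combinatorial bandit guarantees usually hold for every set of feasible actions. We show that this one fails under a cardinality constraint, and we determine by how much. If a policy may depart from a default action at no more than $k$ of the $SH$ state-step pairs, then, for large $T$ and away from the extreme values of $k$, the minimax regret is
$$\tilde\Theta\Big(\sqrt{H^3SAT\cdot\min\{k,\;S-k/H\}}\Big).$$
For $k\ge S$ our upper and lower bounds agree up to a universal constant. In particular, requiring the default action at one percent of the pairs, chosen by the learner, multiplies the regret by $\Theta(\sqrt S)$. The lower bound uses the budget to embed a system of parity equations in a fully observed MDP. The upper bound follows from a theorem for arbitrary policy sets.

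## 1. Introduction

In a combinatorial multi-armed bandit (CMAB), each action triggers several base arms whose outcomes are observed. One attraction of the model is that the feasible set is arbitrary. With $m$ arms, at most $K$ of which are played at once, linear rewards admit regret $\tilde O(\sqrt{mKT})$ under any constraint (Audibert et al., 2014; Kveton et al., 2015). The same is true for smooth monotone rewards with probabilistic triggering (Wang & Chen, 2017).

Liu et al. (2024) extend the model to vector-valued arms (CMAB-MT) and show that it contains episodic RL with $S$ states, $A$ actions and horizon $H$. They prove two bounds for $T$ episodes: a warm-up bound $\tilde O(\sqrt{H^4S^2AT})$, and the optimal bound $\tilde O(\sqrt{H^3SAT})$ based on a stronger smoothness condition, MTPM+. Zamir et al. (2026) have since attained the optimal leading term without logarithms.

Both optimal bounds concern the set of *all* policies. The basic CMAB constraint, a limit on cardinality, is also natural in RL: an operator may be able to staff only $k$ location-time slots, with the system following its default elsewhere. Such a constraint preserves MTPM+, the number of arms and the batch-size, and it only removes actions. One might therefore expect the same regret. The framework gives only the warm-up bound here, and we ask how far that bound can be improved.

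**Our Contributions.** Let $\psi(k)=\min\{k,S-k/H\}$. Our main result (Theorem 2) is that every algorithm obeying a budget of $k$ has worst-case regret $\Omega(\sqrt{H^3SAT\,\psi(k)})$, with no logarithmic loss. The factor $S^2$ in the warm-up bound is therefore necessary for any guarantee that covers general action sets.

We also give an algorithm for every policy set (Theorem 1). Its regret depends on how well the set can be covered by product sets. It matches our lower bound up to a constant for $S\le k\le SH-H\log(SAH)$, and up to $\sqrt{\log(SAH)}$ for the other budgets covered by Theorem 2. For an arbitrary policy set with $S\ge\log(AH)$, its leading term is $O(\sqrt{H^3S^2AT})$. Thus the warm-up bound can be improved by $\sqrt H$ and by its logarithms, and no further.

The closest earlier lower bound is that of Lee & Jamieson (2026), for delayed observations. Appendix A compares the two and credits the techniques we use.

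## 2. Episodic RL with a Combinatorial Set of Policies

**Notations.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The letters $c,C$ denote positive universal constants that may change between lines, and $\lesssim,\gtrsim,\asymp$ hide such constants. We set $m=SAH$ and $\iota=\log(20mT)$.

### 2.1 Framework Setup

**Problem Instance.** An MDP has a set $\mathcal S$ of $S$ states, actions $\mathcal A=\{0,\dots,A-1\}$, horizon $H$ and a fixed initial state $s_1$. A *pair* is an element of $\mathcal S\times[H]$, and an *arm* is a triple $i=(s,a,h)$. Arm $i$ has a known reward $r_i\in[0,1]$ and an unknown next-state distribution $p_i$.

A policy is a map $\pi:\mathcal S\times[H]\to\mathcal A$. Its value functions are $V_h^\pi$, and $V^\pi=V_1^\pi(s_1)$. The learner is given a nonempty set $\Pi$ of feasible policies.

Action $0$ is the *default*. A policy *intervenes* at $(s,h)$ if $\pi(s,h)\ne0$. We write $\Pi_k$ for the set of policies with at most $k$ interventions. The count is over the whole policy, not over a single trajectory.

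**Learning Process.** In episode $t$, the learner selects $\pi_t\in\Pi$, possibly at random. It observes the trajectory, which we identify with the set $\tau_t$ of $H$ triggered arms together with their outcomes.

**Learning Objective.** Let $\pi^*$ maximize $V^\pi$ over $\Pi$, and let $\Delta_\pi=V^{\pi^*}-V^\pi$. The regret is $\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\Delta_{\pi_t}$. This is the CMAB-MT regret with action set $\Pi$ and $\alpha=\beta=1$. The minimax regret $\mathfrak R_T(\Pi)$ is the infimum over algorithms of the supremum over MDPs of $\mathrm{Reg}(T)$.

### 2.2 Key Quantities and Conditions

Let $q_i^\pi$ be the probability that $\pi$ triggers arm $i$. A *rectangle* is a set
$$R=\{\pi:\pi(s,h)\in\mathcal A_{s,h}\text{ for all }s,h\}$$
with nonempty $\mathcal A_{s,h}\subseteq\mathcal A$. By dynamic programming, a rectangle contains a policy that is best in it from all pairs simultaneously. General policy sets lack this property.

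**Condition 1 (rectangle cover).** The set $\Pi$ has a $(\kappa,\Gamma)$-cover, where $0\le\Gamma\le H$, if there are $\kappa$ rectangles whose union contains $\Pi$ and such that, in every MDP, every policy in the union has value at most $V^{\pi^*}+\Gamma$.

**Remark 1 (instances of Condition 1).** Every $\Pi$ has a $(1,H)$-cover, given by the set of all policies. It also has a $(|\Pi|,0)$-cover, given by singletons. Unconstrained RL has a $(1,0)$-cover.

## 3. Policy Elimination Algorithm

Fix a cover and let
$$D=\log(e\kappa m)+S\Gamma/H .$$
We may assume $\log\kappa\le S$, since otherwise the $(1,H)$-cover has smaller $D$. With a universal constant $C_1\ge1$ fixed in Lemma 5, put
$$b=S+\iota,\qquad \lambda=b\iota,\qquad n_0=H\lambda,\qquad \varepsilon_n=C_1H\Big(\sqrt{\frac{Dm}{n}}+\frac{n_0m}{n}\Big).$$

> **Algorithm 1: Evaluate$(\Pi',n)$.** Start with no data. For $t=1,\dots,n$:
> 1. Let $N_{t,i}$ and $\bar p_{t,i}$ be the count and empirical distribution of arm $i$ in the *exploration* episodes of rounds before $t$.
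> 2. With $b/0=\infty$, define $F_t(\tau)=\min\Big\{1,\sum_{i\in\tau}\Big(\frac{b}{N_{t,i}}+\frac{\lambda}{N_{t,i}+n_0}\Big)\Big\}$.
> 3. Choose $\pi_t\in\Pi'$ maximizing $\mathbb E^{\bar p_t,\pi}F_t$.
> 4. Play $\pi_t$ twice, once as an exploration episode and once as a *held-out* episode.
>
> Return the values $(\hat V^\pi)_{\pi\in\Pi'}$ under the empirical transitions $\hat p$ of the held-out episodes. Empirical distributions of unobserved arms are arbitrary.

> **Algorithm 2: Elimination.** Set $\Pi^{(0)}=\Pi$. For $j=0,1,\dots$, until $T$ episodes have been played:
> 1. Let $n=2^j$, and let $J_j$ be the least positive odd integer that is at least $6\log(T/n)$.
> 2. Run Evaluate$(\Pi^{(j)},n)$ independently $J_j$ times. Let $\tilde V^\pi$ be the median estimate for $\pi$.
> 3. Set $\Pi^{(j+1)}=\{\pi\in\Pi^{(j)}:\tilde V^\pi\ge\max_{\pi'\in\Pi^{(j)}}\tilde V^{\pi'}-2\varepsilon_n\}$.

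### 3.1 Analysis of the Algorithm and Its Discussion

**Theorem 1.** *If $\Pi$ has a $(\kappa,\Gamma)$-cover, then Algorithm 2 plays only policies in $\Pi$ and satisfies*
$$\mathrm{Reg}(T)\le C\sqrt{H^3SAT\Big(\log(e\kappa SAH)+\frac{S\Gamma}{H}\Big)}+CH^3S^2A\,\iota^4 .$$

**Remark 2.** The leading term contains no $\log T$, which lets us match the lower bound up to a constant for all large $T$. Like the general joint oracle of CMAB-MT, the algorithm optimizes over the feasible set, and we make no claim of computational efficiency. The proof is in Appendix B.

## 4. Application to Cardinality Constraints

### 4.1 Two Covers Give the Upper Bound

**Lemma 1.** *For $1\le k\le SH$, the set $\Pi_k$ has an $(m^k,0)$-cover and a $(1,H-k/S)$-cover.*

*Proof.* The first claim follows from $|\Pi_k|\le(1+SH(A-1))^k\le m^k$. For the second, follow an unconstrained optimal policy for $\lceil k/S\rceil$ steps and use the default afterwards. Only $s_1$ matters at step 1, so this takes at most $1+S(\lceil k/S\rceil-1)\le k$ interventions. It loses at most $H-k/S$. ∎

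Theorem 1 therefore gives
$$\mathfrak R_T(\Pi_k)\lesssim\sqrt{H^3SAT\big(\min\{k\log m,\;S-k/H\}+\log(em)\big)}+H^3S^2A\,\iota^4.\tag{1}$$

### 4.2 Parity Equations Give a Matching Lower Bound

**Theorem 2.** *There are universal constants $c,C_0>0$ such that the following holds. Suppose that $S\ge C_0$, $A\ge5$, $H\ge C_0\log S$, $T\ge H^2S^2A$, and*
$$C_0\log S\le k\le SH-C_0(S\log S+H).$$
*Then*
$$\mathfrak R_T(\Pi_k)\ge c\sqrt{H^3SAT\cdot\min\{k,\;S-k/H\}} .$$

**The Hard Instance.** The learner chooses among $\Theta(SAH)$ unknown arms. Each arm leads to a distribution over $d\asymp\min\{k,S\}$ parity equations and their negations, and is slightly biased toward one system of equations. The budget suffices to support one truth assignment. An arm is thus worth as much as the best assignment for its system.

One arm has a satisfiable system, and the others have systems that are far from satisfiable. The two kinds agree in all moments of degree below a constant multiple of $d$. Telling them apart takes $\Omega(d)$ times as many samples as it would if the assignment were known. For large $k$, further known transitions make it unprofitable to move interventions from elsewhere in the MDP into this construction. Appendix C gives the proof.

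**Regret Bound and Discussion.** Combining (1) with Theorem 2 gives the minimax rate.

**Corollary 1.** *Assume the hypotheses of Theorem 2 and $T\ge H^3S^3A\,\iota^8$. Then*
$$\sqrt{H^3SAT\,\psi(k)}\;\lesssim\;\mathfrak R_T(\Pi_k)\;\lesssim\;\sqrt{H^3SAT\,\psi(k)\log m}.$$
*If also $S\le k\le SH-H\log m$, then $\mathfrak R_T(\Pi_k)\asymp H\sqrt{SA\,(SH-k)\,T}$.*

Relative to unconstrained RL, the regret first grows like $\sqrt k$. The ratio stays of order $\sqrt S$ from $k=S$ up to any fixed fraction of $SH$, and then falls like $\sqrt{S-k/H}$.

**Remark 3 (consequence for CMAB-MT).** Lemma 2 of Liu et al. (2024) holds for every policy. Our instances therefore satisfy MTPM+ with value-function weights, $SAH$ arms and batch-size $H$. These properties cannot by themselves yield regret $\tilde O(\sqrt{H^3SAT})$. The proof of their Theorem 3 also uses optimism at every pair, which relies on the policy set being a rectangle.

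**Remark 4 (both parameters of Condition 1 are needed).** Large budgets show that the term $S\Gamma/H$ in Theorem 1 is tight. For $k\le S$, the proof of Theorem 2 applies unchanged to the subset of $\Pi_k$ consisting of its reference policies, of which there are at most $m2^k$. When $k\ge\log m$, this shows that the term $\log\kappa$ is also tight up to a constant.

## 5. Conclusion and Future Directions

A cardinality constraint makes episodic RL polynomially harder, although it does not raise the general regret bound for linear CMAB. We have determined its cost for nearly all budgets. A factor $\sqrt{\log(SAH)}$ remains for $k<S$ and for $k>SH-H\log(SAH)$, and Theorem 2 excludes the two ends of the range of $k$. It would also be useful to remove the lower-order term from Theorem 1, and to find a complexity measure that is tight for each individual policy set.

# Appendix

## A. Extended Related Works

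**Episodic Reinforcement Learning.** The unconstrained minimax rate is $\sqrt{H^3SAT}$ (Azar et al., 2017; Domingues et al., 2021; Zamir et al., 2026). An extra factor $S$ in sample complexity is known to be necessary for reward-free exploration (Jin et al., 2020; Ridel & Cohen, 2026). There the learner must handle all reward functions, whereas we have a single known reward. Jia et al. (2023) study restricted policy classes in large state spaces, rather than the tabular rate.

Lee & Jamieson (2026) show that delayed observations multiply the regret by $\Omega(\sqrt{\tilde D/\log\tilde D})$, where $\tilde D$ is at most the delay, the horizon and the number of states. Their proof makes the value of an arm a functional that is hard to estimate, namely an $\ell_1$ norm, and ours follows the same principle. In our setting states are observed immediately, and the difficulty comes only from the budget. Our extra factor is not capped by the horizon and loses no logarithm.

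**Proof Techniques.** Our lower bound uses the waiting state and tree of Domingues et al. (2021), and moment matching as in Lepski et al. (1999). The local indistinguishability of satisfiable and far-from-satisfiable parity systems is familiar from property testing (Bogdanov et al., 2002). The new parts are the encoding of such systems by a cardinality constraint and the construction that keeps them hard as the budget grows.

Our upper bound combines policy elimination with experimental design, as do Wagenmaker & Jamieson (2022). Its exploration rule draws on greedy design (Wynn, 1970) and on $1/N$ bonuses (Ménard et al., 2021). Lemma 2 is related to Hellinger subadditivity (Jayram, 2009). Lemma 5 uses the idea that near-optimal policies are easier to evaluate uniformly than arbitrary ones (Yin et al., 2021).

## B. Analysis for the Upper Bound in Section 3

### B.1 Auxiliary Inequalities

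Let $\hat p$ be the empirical distribution of $N$ independent samples from a distribution $p$ on $S$ points. Agrawal (2020) proves that $\mathbb E\,e^{\theta N\,\mathrm{KL}(\hat p\|p)}\le(1-\theta)^{-(S-1)}$ for $0\le\theta<1$. Taking $\theta=1/2$ gives
$$\Pr\big[N\,\mathrm{KL}(\hat p\|p)>2(S+x)\big]\le e^{-x}.\tag{2}$$
By Jensen's inequality,
$$\sum_s\sqrt{p(s)\hat p(s)}\ge e^{-\mathrm{KL}(\hat p\|p)/2},\qquad\text{hence}\qquad\|\sqrt{\hat p}-\sqrt p\|_2^2\le\mathrm{KL}(\hat p\|p).\tag{3}$$

**Lemma 2 (comparison of two models).** *Suppose $\sum_s\sqrt{p_i(s)\bar p_i(s)}\ge e^{-\phi_i}$ for all arms, where $\phi_i\in[0,\infty]$. Let $F(\tau)=\min\{1,\sum_{i\in\tau}\phi_i\}$. For every policy, $u=\mathbb E^{p,\pi}F$ and $\bar u=\mathbb E^{\bar p,\pi}F$ are within a factor $36$ of each other.*

*Proof.* Stop the trajectory at the first arm that takes the running sum of $\phi_i$ above $1$, before drawing that arm's outcome. Then $F$ is a function of the stopped trajectory. The transitions actually drawn have total $\phi$-weight at most $F$.

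Let $P,\bar P$ be the two laws of the stopped trajectory. Let $Q$ be its law under the kernels proportional to $\sqrt{p_i\bar p_i}$. Pointwise,
$$Q\le e^{F}\sqrt{P\bar P}\le(1+2F)\sqrt{P\bar P}.$$
Summing and applying Cauchy–Schwarz gives $1-\sum\sqrt{P\bar P}\le2\sqrt{u\bar u}$. The triangle inequality in $\ell_2$ now yields
$$(\sqrt u-\sqrt{\bar u})^2\le\sum F\big(\sqrt P-\sqrt{\bar P}\big)^2\le2-2\sum\sqrt{P\bar P}\le4\sqrt{u\bar u}.$$
Hence $u+\bar u\le6\sqrt{u\bar u}$, which proves the claim. ∎

For an arm $i=(s,a,h)$ and functions $g=(g_h)$, write $p_ig$ and $\mathrm{Var}_i(g)$ for the mean and variance of $g_{h+1}$ under $p_i$.

**Lemma 3 (total variance).** *Let $|g_h|\le H$ and $g_{H+1}=0$, and put $\zeta_i=g_h(s)-p_ig$. For every policy,*
$$g_1(s_1)=\sum_iq_i^\pi\zeta_i,\qquad\sum_iq_i^\pi\mathrm{Var}_i(g)\le2H\sum_iq_i^\pi|\zeta_i|.$$

*Proof.* The first sum telescopes. Shifting the step index gives $\sum_iq_i^\pi\,p_i(g^2)\le\sum_iq_i^\pi g_h(s)^2$. It remains to use $g_h(s)^2-(p_ig)^2\le2H|\zeta_i|$. ∎

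### B.2 Guarantees for Algorithm 1

Let $n\le T$ be a power of two, and let $N_i'$ be the final held-out count of arm $i$.

**Lemma 4 (coverage).** *With probability at least $17/20$, every $\pi\in\Pi'$ satisfies*
$$x_\pi:=\sum_i\frac{q_i^\pi}{N_i'+n_0}\le\frac{Cm}{n}.$$

*Proof.* **Step 1: The chosen policy is nearly the most uncertain one.** Let $\mathcal E_t$ be the event that $N_{t',i}\,\mathrm{KL}(\bar p_{t',i}\|p_i)\le2b$ for all $t'\le t$ and all $i$ with $N_{t',i}>0$. This event is determined before round $t$. By (2) and a union bound over arms and sample sizes, $\Pr[\mathcal E_n]\ge19/20$.

Put $U_t=\max_{\pi\in\Pi'}\mathbb E^{p,\pi}F_t$ and $y_t=\mathbb E[U_t\mathbf 1_{\mathcal E_t}]$. Both are nonincreasing in $t$. Let $\tau_t$ be the exploration trajectory of round $t$. By (3) and two applications of Lemma 2,
$$y_t\le36^2\,\mathbb E[\mathbf 1_{\mathcal E_t}F_t(\tau_t)].$$

**Step 2: A doubling recursion.** Fix $r$ with $2r\le n$, and let $X_i=(N_{2r,i}-N_{r,i})/(N_{r,i}+n_0)$. We have $\sum_{N=0}^T\min\{1,b/N\}\le2\lambda$, and $1/x\le2\log(1+1/x)$ for $x\ge1$. Summing arm by arm gives
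$$\sum_{t=r}^{2r-1}F_t(\tau_t)\le2\lambda m+2\lambda\sum_i\log(1+X_i).$$

Since $n_0=H\lambda$, the sum $\sum_{i\in\tau}\lambda/(N_{r,i}+n_0)$ is at most $1$, and so is at most $F_r(\tau)$. It follows that $\mathbb E[\mathbf 1_{\mathcal E_r}\sum_iX_i]\le ry_r/\lambda$.

Set $z_r=ry_r/(\lambda m)$. Step 1, the inclusion $\mathcal E_t\subseteq\mathcal E_r$ for $t\ge r$, and Jensen's inequality give
$$z_{2r}\le4\cdot36^2\,\big(1+\log(1+z_r)\big).$$
As $z_1\le1$, induction gives $z_n\le C$. By Markov's inequality, $U_n\le C\lambda m/n$ with probability at least $18/20$. On that event,
$$\sum_i\frac{q_i^\pi}{N_{n,i}+n_0}\le\frac{Cm}{n}\qquad\text{for all }\pi\in\Pi'.$$

**Step 3: Transfer to the held-out counts.** Given the past, the two episodes of a round trigger $i$ independently with the same probability $q$. Moreover,
$$\big(1+q(e^{1/3}-1)\big)\big(1-q(1-e^{-1})\big)\le1.$$
The final exploration count $N_i\ge N_{n,i}$ therefore satisfies $\mathbb E\,e^{N_i/3-N_i'}\le1$. With probability at least $19/20$, all arms have $N_i\le3N_i'+3\iota$, and thus $N_i+n_0\le4(N_i'+n_0)$. ∎

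**Lemma 5 (evaluation).** *For a large enough universal $C_1$, with probability at least $4/5$,*
$$|\hat V^\pi-V^\pi|\le\Delta_\pi/8+\varepsilon_n\qquad\text{for all }\pi\in\Pi'.$$

*Proof.* **Step 1: Concentration.** Let $V^R$ be the optimal value functions of a rectangle $R$ in the cover, and let $\xi=\log(60\kappa m)$. Condition on the exploration episodes, which fixes all the policies. Given also which held-out episodes trigger a fixed arm $i$, its outcomes are i.i.d. from $p_i$.

Apply (2), (3) and Bernstein's inequality. With probability at least $19/20$, for all $R$ and all $i$ with $N_i'\ge1$,
$$\eta_i:=\|\sqrt{\hat p_i}-\sqrt{p_i}\|_2^2\le\frac{2(S+\xi)}{N_i'},\qquad|(\hat p_i-p_i)V^R|\le\sqrt{\frac{2\xi\,\mathrm{Var}_i(V^R)}{N_i'}}+\frac{H\xi}{N_i'}.\tag{4}$$
Assume this event and that of Lemma 4.

For any $g$ with $|g|\le H$, we also have
$$|(\hat p_i-p_i)g|\le2\sqrt{\eta_i\mathrm{Var}_i(g)}+2H\eta_i.\tag{5}$$
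To see this, center $g$ under $p_i$, write $\hat p_i-p_i=2\sqrt{p_i}(\sqrt{\hat p_i}-\sqrt{p_i})+(\sqrt{\hat p_i}-\sqrt{p_i})^2$, and apply Cauchy–Schwarz.

**Step 2: Two variance bounds.** Fix $\pi\in\Pi'$ and a rectangle $R\ni\pi$ of the cover. Write $q_i=q_i^\pi$, $x=x_\pi$, and $\hat V=(\hat V_h^\pi)_h$. Define
$$Z=\sum_iq_i\,|(\hat p_i-p_i)\hat V|.$$
The identity in Lemma 3 gives $|\hat V^\pi-V^\pi|\le Z$, which is the MTPM+ inequality.

For arms used by $\pi$, the numbers $\gamma_i=V_h^R(s)-r_i-p_iV^R$ are nonnegative, and
$$\sum_iq_i\gamma_i=V_1^R(s_1)-V^\pi\le\Delta_\pi+\Gamma.$$
The residuals $\zeta_i$ of $V^R$ are $r_i+\gamma_i\ge0$. Those of $\hat V-V^R$ are $(\hat p_i-p_i)\hat V-\gamma_i$. Lemma 3 yields
$$\sum_iq_i\mathrm{Var}_i(V^R)\le2H^2,\qquad\sum_iq_i\mathrm{Var}_i(\hat V-V^R)\le2H(Z+\Delta_\pi+\Gamma).\tag{6}$$

**Step 3: Solving for $Z$.** Arms with $N_i'<n_0$ contribute at most $2Hn_0x$ to $Z$. Over the remaining arms, $\sum q_i/N_i'\le2x$, so $\eta:=\sum q_i\eta_i\le4(S+\xi)x$. For these arms split $\hat V=V^R+(\hat V-V^R)$. Then
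$$\begin{aligned}Z&\overset{(a)}{\le}2Hn_0x+H\sqrt{8\xi x}+2H\xi x+2\sqrt{2H\eta(Z+\Delta_\pi+\Gamma)}+2H\eta\\&\overset{(b)}{\le}\frac{Z+\Delta_\pi}{9}+CH\big(\sqrt{Dx}+n_0x\big).\end{aligned}$$
Here (a) uses (4)–(6) and Cauchy–Schwarz. Inequality (b) uses $2\sqrt{2H\eta y}\le y/9+18H\eta$ with $y=Z+\Delta_\pi$, together with $\xi+(S+\xi)\Gamma/H\lesssim D$ and $S+\xi\lesssim n_0$. Rearranging and applying Lemma 4 finishes the proof. ∎

### B.3 Proof of Theorem 1

Every epoch that starts has $n=2^j\le T$. Call epoch $j$ *successful* if more than half of its runs satisfy the conclusion of Lemma 5. The medians then satisfy that conclusion too. By Hoeffding's inequality, the conditional failure probability is at most $e^{-0.18J_j}\le2^j/T$.

Suppose $\pi^*\in\Pi^{(j)}$ and the epoch succeeds. Then
$$\tilde V^{\pi^*}\ge V^{\pi^*}-\varepsilon_n,\qquad\tilde V^\pi\le V^{\pi^*}-\tfrac78\Delta_\pi+\varepsilon_n\quad\text{for all }\pi\in\Pi^{(j)}.$$
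So $\pi^*$ is retained, and every retained policy has $\Delta_\pi\le5\varepsilon_n$.

Consequently, if all epochs before $j$ succeed, every policy played in epoch $j$ *or later* has gap at most $10\varepsilon_{2^j}$. This also holds for $j=0$, since $\varepsilon_1\ge H$. Charge all episodes after the first failed epoch to that epoch. We obtain
$$\mathrm{Reg}(T)\le\sum_{j:2^j\le T}10\,\varepsilon_{2^j}\Big(2^{j+1}J_j+T\cdot\frac{2^j}{T}\Big)\lesssim H\sqrt{DmT}+Hn_0m\,\iota^2 .$$
The last step uses $\sum_j2^{j/2}J_j\lesssim\sqrt T$ and $\sum_jJ_j\lesssim\iota^2$. Finally, $n_0\le2HS\iota^2$. ∎

## C. Analysis for the Lower Bound in Section 4.2

Throughout, $C_0$ is a sufficiently large universal constant, and
$$d=6\lfloor\min\{k,S\}/72\rfloor,\qquad L=\lfloor\log_2(S/4)\rfloor .$$

### C.1 Two Priors That Are Hard to Distinguish

We use the linear minimum distance of $(3,6)$-regular parity-check codes (Gallager, 1963, Chapter 2), in the following form.

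> There is $\delta\in(0,1)$ such that, for every sufficiently large multiple $d$ of $6$, there are three partitions of $[d]$ into cells of size six with this property: every nonempty $Y\subseteq[d]$ with $|Y|<\delta d$ meets some cell in an odd number of elements.

Call the elements of $[d]$ *clauses* and the $d/2$ cells *variables*. Each clause has three variables, one from each partition, and each variable is in six clauses. For $u\in[-1,1]^{d/2}$, let $\chi_j(u)$ be the product of the three variables of clause $j$. For $v\in\{\pm1\}^d$, define
$$\mathrm{val}(v)=\max_{u\in\{\pm1\}^{d/2}}\frac{\langle v,\chi(u)\rangle}{d}.$$
By multilinearity, the maximum over $[-1,1]^{d/2}$ is the same. In particular, $\mathrm{val}(v)\ge0$.

By Hoeffding's inequality, a uniformly random $z\in\{\pm1\}^d$ has $\mathrm{val}(z)>0.9$ with probability at most $2^{d/2}e^{-0.405d}<1$. Fix $z$ with $\mathrm{val}(z)\le0.9$.

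For uniform $u\in\{\pm1\}^{d/2}$, let $\nu_1$ be the law of $\chi(u)$. Let $\nu_0$ be the law of the coordinatewise product $z\odot\chi(u)$. Since $\chi(u)\odot\chi(u')=\chi(u\odot u')$,
$$\mathrm{val}=1\ \text{ under }\nu_1,\qquad\mathrm{val}\le0.9\ \text{ under }\nu_0.\tag{7}$$

For $\rho,\epsilon\in(0,1]$, define a distribution on $\{\mathsf{safe}\}\cup([d]\times\{\pm1\})$ by
$$P_v(\mathsf{safe})=1-\rho,\qquad P_v(j,\sigma)=\frac{\rho(1+\epsilon\sigma v_j)}{2d}.$$

**Lemma 6 (indistinguishability).** *Draw $v$ from $\nu_0$ or from $\nu_1$, and then draw $n$ independent samples from $P_v$. If $n\rho\epsilon^2\le\delta d/12$ and $\delta d\ge3$, the two laws of the samples have total variation distance at most $1/4$.*

*Proof.* Write sample $t$ as $(j_t,\sigma_t)$, with $\sigma_t=0$ and $j_t=1$ for $\mathsf{safe}$. The likelihood ratio relative to $v=0$ is $\prod_t(1+\epsilon\sigma_tv_{j_t})$. The difference of the two mixture likelihood ratios is therefore
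$$\sum_{I\subseteq[n]}\epsilon^{|I|}\Big(\prod_{t\in I}\sigma_t\Big)\Big(\mathbb E_{\nu_1}\prod_{t\in I}v_{j_t}-\mathbb E_{\nu_0}\prod_{t\in I}v_{j_t}\Big).$$

Suppose $|I|<\delta d$, and let $Y$ be the set of clauses occurring an odd number of times in $(j_t)_{t\in I}$. If $Y$ is empty, both moments equal $1$. Otherwise some variable occurs in an odd number of clauses of $Y$, and both moments equal $0$. So these terms vanish.

Under $v=0$, the nonzero signs are conditionally independent and uniform, so the remaining terms are orthogonal. The second moment of the difference is at most
$$4\sum_{r\ge\delta d}\binom nr(\rho\epsilon^2)^r\le4\sum_{r\ge\delta d}(e/12)^r\le\tfrac{16}{3}\,4^{-\delta d}.$$
The total variation distance is at most half the square root of this quantity. ∎

### C.2 Encoding Parity Equations with a Budget

The MDP has five special states: $\mathsf{pre}=s_1$, $\mathsf{pause}$, $\mathsf{post}$, $\mathsf{safe}$ and $\mathsf{sink}$. The other $S-5$ states are *working* states. The sink is absorbing and earns nothing. A *gate* is a pair at which the default action leads to the sink. For gates, the transitions described below are those of the nonzero actions.

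A *block* has integer parameters $W,w,\ell\ge1$. With $g=W+L+2$, we require $w\le g$ and $\ell\ge12w$. The block occupies the working states for $\Lambda=g+\ell$ steps, which we number locally from $1$.

It uses a waiting state, a complete binary tree of depth $L$, $2d$ clause states $(j,\sigma)$, and $d$ literal states, one for each variable and sign. These are at most $S/2+S/4\le S-5$ states. A trajectory that *enters* the block starts in the waiting state with probability $1-\rho$, and in a uniform clause state otherwise. The transitions are as follows.

1. **Waiting.** At times $1,\dots,W$, a nonzero action leads to the root. The default stays in the waiting state, except at time $W$, when it leads to the sink. We do not count these $W$ pairs as gates.
2. **Tree.** A node of depth $e$ is a gate at times $e+2,\dots,e+W+1$. At an internal node, action $1$ leads to the left child and larger actions lead to the right child. At a leaf, each such time and nonzero action is an *unknown arm* $i$, with distribution $P_{v_i}$.
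3. **Clauses.** A clause state stays where it is until time $g$, and is a gate at times $g-w+1,\dots,g$. At time $g$ in state $(j,\sigma)$, actions $1,\dots,4$ name the four sign assignments to the variables of $j$ whose product is $\sigma$. Larger actions copy action $4$. The next state is uniform among the three named literals.
4. **Literals.** A literal state is a gate at times $g+1,\dots,g+\ell$. It stays where it is, and moves to $\mathsf{safe}$ at the last of these times.
5. **Other pairs.** Every other working pair is a gate leading to $\mathsf{safe}$.

A policy *targets* unknown arm $i$ if its deterministic path from the waiting state triggers $i$. Write $\mathrm{val}_\pi=\mathrm{val}(v_i)$ in that case, and $\mathrm{val}_\pi=0$ if there is no target. Put
$$k_0=L+2+2dw+\frac{d\ell}{2},\qquad\bar\rho=\rho(2-\rho).$$

**Lemma 7 (value of a block).** *Let $\rho\le1/5$. If $\pi$ has $k'$ interventions in the block, then an entering trajectory reaches $\mathsf{safe}$ with probability at most*
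$$1-\frac{\bar\rho}{6}+\frac{\rho(1-\rho)\epsilon}{6}\,\mathrm{val}_\pi+\frac{2\rho}{d\ell}(k'-k_0)_+ .$$
*For each target, some policy with $k'=k_0$ attains equality.*

*Proof.* If there is no target, the probability is at most $\rho$ and the bound holds. Assume that $\pi$ targets $i$.

**Step 1: One clause.** Call a literal *open* if $\pi$ intervenes at all $\ell$ of its gates in rule 4. Let $o$ be the number of open literals. Let $o_j$ be the number of open literals among the six belonging to clause $j$. For each variable $y$, set
$$u_y=\mathbf 1\{(y,+)\text{ is open}\}-\mathbf 1\{(y,-)\text{ is open}\}.$$
We claim that the probability of reaching $\mathsf{safe}$ from $(j,\sigma)$ at time $g$ is at most
$$\Phi(j,\sigma)=\frac{2+o_j+\sigma\chi_j(u)}{6}.$$

If $\chi_j(u)\ne0$, then $o_j=3$. The best action succeeds with probability $1$ when $\sigma=\chi_j(u)$, and with probability $2/3$ otherwise. Both values equal $\Phi(j,\sigma)$.

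If $\chi_j(u)=0$, let $a$ be the number of variables of $j$ with an open literal. The success probability is at most $a/3$. We have $o_j\ge a$, and $o_j\ge4$ when $a=3$. Thus $2a\le2+o_j$, which proves the claim. In both cases $\Phi\ge1/3$.

**Step 2: Averaging.** We have $\sum_jo_j=6o$. The mean of $\Phi$ is therefore $1/3+o/d$ under the uniform distribution. Under $P_{v_i}$ conditioned on reaching a clause state, it is
$$\frac13+\frac od+\frac{\epsilon}{6d}\langle v_i,\chi(u)\rangle .$$
Mass $\rho$ reaches the clause states at entry, and mass $\rho(1-\rho)$ reaches them through arm $i$.

Let $x$ be the number of clause states at which $\pi$ skips at least one of the $w$ gates in rule 3. The mass that starts in these states is lost. Since $\Phi\ge1/3$, the overall success probability is at most
$$1-\frac{\bar\rho}{6}+\frac{\rho(1-\rho)\epsilon}{6}\mathrm{val}(v_i)+\bar\rho\,\frac{o-d/2}{d}-\frac{\rho x}{6d}.$$

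**Step 3: Counting interventions.** The path to the target uses $L+2$ interventions, so $k'\ge L+2+(2d-x)w+o\ell$. Hence
$$o-\frac d2\le\frac{(k'-k_0)_++xw}{\ell}.$$
Because $\bar\rho\le2\rho$ and $\ell\ge12w$, the terms involving $x$ have a nonpositive sum. This proves the bound.

For equality, follow the path to $i$ and open the $d/2$ literals of an assignment attaining $\mathrm{val}(v_i)$. Intervene at all $2dw$ clause gates, taking the best actions at time $g$. ∎

### C.3 Embedding the Blocks for Every Budget

**Parameters.** We use $Q$ blocks with separate unknown arms, and distinguish two cases.

- *Case I: $k\le SH/5$.* Take $Q=1$, $W=\lfloor H/20\rfloor$, $w=1$ and $\ell=\min\{W,\lfloor k/d\rfloor\}$.
- *Case II: $k>SH/5$.* Take $W=\lfloor(SH-k)/(200S)\rfloor$, $w=g$, $\ell=12g$ and $Q=\lfloor H/(5\Lambda)\rfloor$.

In Case II we have $W\ge L+2$, so $\Lambda\le26W\le0.13(SH-k)/S$ and $Q\ge1$. In both cases,
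$$\ell\ge12w,\qquad Q\Lambda\le H/5,\qquad QW\asymp H,\qquad d\ell\le k.$$

Set $\rho=d\ell/(5k)\le1/5$. In Case I, $d\ell\asymp k$. In Case II, $d\asymp S$ and $\ell\asymp(SH-k)/S$. Writing $M$ for the number of unknown arms, we obtain
$$M=QW2^L(A-1)\asymp SAH,\qquad\rho d\gtrsim\psi(k).\tag{8}$$

**Layout and rewards.** Let $t_a=1+(a-1)\Lambda$. Block $a\in[Q]$ occupies steps $t_a+1,\dots,t_{a+1}$. Let $h_0=\lfloor H/2\rfloor$ and $B=H-h_0$.

Working pairs with $t_{Q+1}<h<h_0$ are *spare* gates leading to $\mathsf{safe}$. The state $\mathsf{safe}$ stays where it is until step $h_0$. From step $h_0$ on, every state other than the sink moves to a uniform working state, whatever the action. Working pairs with $h>h_0$ are called *late*.

Let $G$ be the number of gates in one block. Choose a set $\mathcal X$ of spare gates and late pairs, using only spare gates in Case I, such that
$$k=1+k_0+(Q-1)G+|\mathcal X|.\tag{9}$$
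Every action at a late pair has reward $1$, except that the default has reward $0$ at late pairs in $\mathcal X$. All other rewards are zero.

We check that $\mathcal X$ exists. In Case I, $1+k_0\le L+3+2k/3\le k$, and there are at least $(S-5)(0.3H-3)\ge SH/5$ spare gates.

In Case II, $G=(S-5)\Lambda-W$. With $\mathcal X$ empty, the right side of (9) is at most $SQ\Lambda<k$. With all spare gates and late pairs included, it is at least
$$(S-5)(H-2-\Lambda)-QW\ge SH-S(\Lambda+2)-6H\ge k.$$

**Tolls and the choice of block.** The *toll gates* are the spare gates in $\mathcal X$ and, in Case II, all gates of all blocks. A state *feeds* at step $h$ if it moves to each toll gate of step $h+1$ with probability $1/(4k)$. Each step has at most $k$ toll gates, so this is well defined. Before step $h_0$, the remaining special states behave as follows.

- The state $\mathsf{post}$ feeds, and otherwise stays.
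- The state $\mathsf{pause}$ stays, except at steps $t_2,\dots,t_{Q+1}$. At those steps it feeds, and otherwise moves to $\mathsf{post}$.
- The state $\mathsf{pre}$ feeds and otherwise stays, with two exceptions. The default at step $t_Q$ leads to the sink. A nonzero action at step $t_a$, for $a\in[Q]$, *chooses* block $a$.

When block $a$ is chosen, the trajectory enters it with probability $1/(4\omega_a)$, and otherwise moves to $\mathsf{pause}$. Here $\omega_a$ is the probability of being in $\mathsf{pre}$ at step $t_a$ when no earlier block has been chosen.

By (9), at most $k$ toll gates lie outside any one block. Feeding therefore removes total mass at most $1/4$, and $\omega_a\ge3/4$. The construction has three consequences:

1. The chosen block is entered with probability exactly $1/4$ and is never fed.
2. If a block is chosen, the three states above hold mass at least $1/2$ before step $h_0$. Each toll gate outside that block is thus fed with probability at least $1/(8k)$.
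3. A trajectory leaves these three states at most once and visits at most one block. It triggers at most one unknown arm.

The target of a policy, and $\mathrm{val}_\pi$, now refer to its chosen block. If no block is chosen, there is no target. Define
$$V_0=B\Big(1-\frac{\bar\rho}{24}\Big),\qquad\beta=\frac{B\rho(1-\rho)\epsilon}{24}.$$

**Lemma 8 (value of a feasible policy).** *Every $\pi\in\Pi_k$ satisfies $V^\pi\le V_0+\beta\,\mathrm{val}_\pi$. For each unknown arm $i$, a reference policy in $\Pi_k$ has value $V_0+\beta\,\mathrm{val}(v_i)$.*

*Proof.* Let $P$ be the probability of being outside the sink at step $h_0$. If $P\le1/2$, then $V^\pi\le B/2\le V_0$. This covers policies that choose no block, for which $P\le1/4$. Assume from now on that $P>1/2$.

Suppose $\pi$ uses the default at $x_1$ toll gates outside its chosen block, and at $x_2$ late pairs of $\mathcal X$. By (9), it has at most $k_0+x_1+x_2$ interventions in that block. Entering the block and being fed to the various toll gates are disjoint events. Lemma 7 and $\rho/(d\ell)=1/(5k)$ give
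$$BP\le V_0+\beta\,\mathrm{val}_\pi+B\Big(\frac{x_1+x_2}{10k}-\frac{x_1}{8k}\Big).$$
Therefore
$$V^\pi=P\Big(B-\frac{x_2}{S-5}\Big)\le V_0+\beta\,\mathrm{val}_\pi+x_2\Big(\frac{B}{10k}-\frac1{2S}\Big).$$
In Case I, $x_2=0$. In Case II, the last bracket is nonpositive because $k>SH/5$.

The reference policy chooses the block of $i$ and uses the equality policy of Lemma 7 there. It also intervenes at all gates of the other blocks and at all of $\mathcal X$. By (9), it has exactly $k$ interventions. No fed trajectory reaches the sink, since every gate it meets has an intervention. Its value is as claimed. ∎

### C.4 Proof of Theorem 2

**Step 1: Choice of the bias.** Let
$$n=\lceil4T/M\rceil,\qquad\epsilon^2=\frac{\delta d}{12n\rho}=\frac{5\delta k}{12n\ell}.$$
Since $T\ge H^2S^2A$ and $M\le SAH$, we have $n\ge SH\ge k$, and hence $\epsilon\le1$. We also have $n\le5T/M$.

**Step 2: An arm that is rarely sampled.** Fix an algorithm, and let $N_i$ count the triggers of unknown arm $i$ in $T$ episodes. Under $\mathbb P_0$, draw all $v_i$ independently from $\nu_0$. Since $\sum_iN_i\le T$, some arm $i^*$ has $\mathbb E_0N_{i^*}\le T/M$. Markov's inequality gives $\mathbb P_0[N_{i^*}\le n]\ge3/4$.

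Under $\mathbb P_1$, draw $v_{i^*}$ from $\nu_1$ instead. Generate each arm's outcomes in advance. The event $\{N_{i^*}\le n\}$ is determined by the first $n$ outcomes of $i^*$ and by independent randomness that has the same law under both measures. Lemma 6 therefore gives
$$\mathbb P_1[N_{i^*}\le n]\ge1/2.$$

**Step 3: Many episodes miss that arm.** Let $\theta$ be the episode in which $i^*$ is triggered for the $(n+1)$-st time, or $T$ if there is no such episode. Then $\mathbb E_1\theta\ge T/2$.

A policy targeting $i^*$ triggers it with probability $(1-\rho)/4\ge1/5$. The event $\{t\le\theta\}$ is determined before episode $t$, and there are at most $n+1$ triggers up to $\theta$. The expected number of episodes up to $\theta$ that target $i^*$ is thus at most $5(n+1)$.

The expected number of episodes that do not target $i^*$ is consequently at least
$$\frac T2-5(n+1)\ge\frac T2-\frac{30T}{M}\ge\frac T4,$$
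where $M\ge120$ because $C_0$ is large.

**Step 4: From missed episodes to regret.** By (7) and Lemma 8, each such episode has gap at least $\beta/10$ under $\mathbb P_1$. All other gaps are nonnegative. The regret averaged over the prior is at least
$$\frac{\beta T}{40}\gtrsim H\rho\epsilon T\gtrsim H\sqrt{\rho d\,MT}\overset{(8)}{\gtrsim}\sqrt{H^3SAT\,\psi(k)}.$$
Some MDP in the support of the prior has at least this regret. ∎
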